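# Learning by memoryless valuation with arbitrary payoffs and similarity classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player who learns by memoryless valuation keeps one number for each of her moves: the payoff she received when she last made it. Jehiel and Samet proved that in a win-lose game with perfect information which she can win, choosing moves of highest value makes her almost surely stop losing. We keep their revision rule and extend the guarantee to arbitrary payoffs and arbitrary groupings of moves into similarity classes. This covers imperfect information, imperfect recall, and teams of independent learners. With logit choice, the player receives at least her security level in all but an exponentially small fraction of the rounds, against any opponents. With slowly increasing precision the fraction tends to zero. The constant in our bound depends only on the number of classes and on the number of moves she makes in a play. It is doubly exponential, and we show that doubly exponential growth is unavoidable.

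## 1. Introduction

A reinforcement learner can economize on memory in two ways. She can forget old experience, and she can pool the experience gathered with different moves. Each economy has a price. A forgetful learner may abandon a good move because of one mistake made after it. A learner who pools may let an opponent corrupt her view of a move by what he does elsewhere in the game. We ask what a player who makes both economies can still secure.

Our starting point is the model of Jehiel and Samet (2005). A *valuation* attaches a number to each move. A *strategy rule* turns the valuation into behavior, and a *revision rule* updates it after each round. Under their *memoryless* revision, every move made in a round takes the payoff of that round as its new value. Their first theorem concerns win-lose games with perfect information. If the player has a winning strategy, starts from a nonnegative valuation, and chooses myopically, then almost surely she loses only finitely often.

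For general payoffs they show by example that memoryless revision fails, both with myopic choice and with uniform exploration. They therefore replace it by averaging over the whole past, and obtain an average payoff close to the maxmin. Their proofs require a separate value for every move in the tree, and they leave the grouping of similar moves to later work.

Laslier and Walliser (2005) and Pak and Xu (2016) study other valuation processes when all players learn, again with perfect information and separate values. Jehiel and Samet (2007) introduce an equilibrium concept for similarity classes. Jehiel and Satpathy (2026) study logit choice among classes with averaging revision, for a single decision from independently drawn menus, and find that learning can cycle or settle on inefficient choices.

Here the classes and the opponents are arbitrary. The benchmark is the player's *security level*, the highest payoff she can ensure by confining herself to a set of classes that leaves her a move at every node. With singleton classes this is the maxmin payoff. With imperfect information it is the highest payoff ensured by a pure strategy. Our first result concerns the original process.

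> In a win-lose game whose security level is a win, myopic choice and memoryless revision lead to a bounded expected number of losses. The bound depends only on the number of classes and on the number of moves the player makes in a play.

It is a limiting case of our main result, in which myopic choice is replaced by logit choice with precision $\lambda$.

> For any payoffs, logit choice and memoryless revision make the long-run frequency of rounds that fall short of the security level by $\eta$ or more at most $Ke^{-\lambda\eta}$, almost surely. If $\lambda$ increases slowly, on a schedule that is the same for all games, the frequency of rounds below the security level tends to zero.

Thus general payoffs do not require a longer memory. The guarantee also concerns individual rounds, and not only the average payoff. Finally, we examine the constant $K$.

> For singleton classes, the best long-run constant is the largest product of the player's numbers of options along a play. For general classes it must grow doubly exponentially with the number of classes.

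Procedures with more resources can secure more on average. Bandit algorithms attain the mixed maxmin by importance weighting, either with a weight for every pure strategy (Auer et al., 2002) or under perfect recall (Kozuno et al., 2021). Ito et al. (2026) use the pure maxmin as a benchmark in matrix games. A team with no opponent can find its best outcome by remembering its best payoff (Marden et al., 2009). Our player knows only the last payoff of each class.

Three earlier ideas are related to ours. In the win-lose case the process keeps successful choices and redraws unsuccessful ones, as in decentralized constraint satisfaction (Duffy et al., 2013). Denrell (2007) shows that sampling guided by past outcomes produces risk aversion, and our main inequality is stated in terms of exponential utility. After an exponential change of variables, logit choice selects with probability inversely proportional to cost, like the Harmonic algorithm of Raghavan and Snir (1994). We borrow the viewpoint of competitive analysis from that literature, in which doubly exponential ratios also occur (Chiplunkar and Vishwanathan, 2013). The proofs use no result from these papers.

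## 2. Preliminaries

### 2.1. Games and super games

Let $G$ be a finite game tree with set of terminal nodes $Z$. The learning player $i$ moves at the nodes in $N_i$ and has payoff function $f\colon Z\to\mathbb R$. Her *moves* at $x\in N_i$ are the immediate successors of $x$. The remaining nonterminal nodes belong to other players, among whom we count chance. Let $d\ge1$ be the largest number of nodes of $N_i$ on a path.

In the *super game*, $G$ is played in rounds $t=1,2,\dots$, and $z_t$ is the terminal node reached in round $t$. A *super strategy* assigns a behavioral strategy to each finite history. The super strategies of the other players are unrestricted. In particular, these players may observe all earlier rounds and the current node.

### 2.2. Valuations

The moves of $i$ are partitioned into a set $C$ of $n$ *similarity classes*. The *menu* $A(x)\subseteq C$ consists of the classes that have a move at $x\in N_i$. A *valuation* is a function $v\colon C\to\mathbb R$. At $x$ the player draws a class from $A(x)$ according to her strategy rule, and then picks uniformly one of its moves at $x$. The valuation changes only between rounds.

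**The memoryless revision rule.** *After a round ending at $z$, each class that was chosen in the round receives the value $f(z)$. All other values are unchanged.*

**Definition 1.** A *cover* is a set $W\subseteq C$ that meets $A(x)$ for every $x\in N_i$. Let $Z_W$ be the set of terminal nodes on whose path all moves of $i$ belong to classes in $W$. The *security level* of $i$ is
$$\rho=\max_{W\text{ a cover}}\ \min_{z\in Z_W}f(z).$$

The model has three notable special cases.

- If the classes are singletons, it is the model of Jehiel and Samet, and $\rho$ is the maxmin payoff.
- If each class is one action at one information set, the minimal covers are the pure strategies. Then $\rho$ is the highest payoff that a pure strategy ensures whatever the others do. Perfect recall is not required.
- Players who share a payoff function and use the same rules, each on her own classes, act together as a single player. No communication among them is needed.

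Throughout, we write
$$K=\exp\!\big((18nd)^{n^2+1}\big).$$

## 3. Main results

### 3.1. Win-lose games

**The myopic strategy rule.** *At $x$, choose uniformly among the classes in $A(x)$ of highest value.*

**Theorem 1.** *Suppose that $f$ takes values in $\{0,1\}$ and $\rho=1$. Let $i$ use the myopic strategy and memoryless revision rules, starting from a nonnegative valuation. Then, for any super strategies of the others, the expected total number of rounds she loses is at most $K$. In particular, almost surely she wins every round from some time on.*

For singleton classes, the last sentence is Theorem 1 of Jehiel and Samet. The next example explains why the hypothesis is stated in terms of covers.

**Example 1.** An opponent chooses between two nodes $x$ and $y$ of player $i$. At $x$, a move of class $a$ wins and a move of class $b$ loses. At $y$ there is only one move, which has class $b$ and wins. Any fixed valuation with $v(a)>v(b)$ ensures a win. But every cover contains $b$, so $\rho=0$.

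Start from the zero valuation, and let the opponent alternate between $y$ and $x$. Each visit to $x$ finds $v(b)=1\ge v(a)$ and is lost with probability at least $1/2$. So the existence of a winning valuation is not enough.

### 3.2. Payoff functions with more than two values

For general payoffs we cannot ask for finitely many failures. This remains so for every strategy rule whose choice at a node depends only on the round number and the values in the menu.

**Example 2.** Let $p_t$ be the probability that such a rule chooses $L$ in round $t$ from a menu $(L,R)$ valued $(0,1)$. Start from this valuation. If $L$ pays 0 and $R$ pays 1, the valuation never changes and the choices are independent. Having finitely many payoffs below $\rho=1$ then requires $\sum_t p_t<\infty$.

Now let $L$ pay 2 and $R$ pay 1. Add an opponent who moves first and may end the play with payoff 2, so that $\rho=2$. He ends every play before a round $t_0$ with $\sum_{t\ge t_0}p_t<1$, and none from then on. With positive probability the player never tries $L$, and receives 1 in every round from $t_0$ on.

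We therefore bound the frequency of failures, using the following rule.

**The $\lambda$-logit strategy rule.** *At $x$, choose $a\in A(x)$ with probability proportional to $e^{\lambda v(a)}$.*

**Theorem 2.** *Let the payoffs, the classes and the initial valuation be arbitrary, and let $m$ be a lower bound on the payoffs and initial values of $i$. Suppose that $i$ uses the $\lambda$-logit strategy rule, with $\lambda>0$, and the memoryless revision rule. Then, for any super strategies of the others and every $T$,*
$$E\sum_{t=1}^T e^{\lambda(\rho-f(z_t))}\le K\big(T+e^{\lambda(\rho-m)}\big).\tag{1}$$
*Moreover, with probability 1, for every $\eta>0$,*
$$\limsup_{T\to\infty}\frac{\#\{t\le T: f(z_t)\le\rho-\eta\}}{T}\le Ke^{-\lambda\eta},
\qquad
\liminf_{T\to\infty}\frac1T\sum_{t=1}^Tf(z_t)\ge\rho-\frac{\log K}{\lambda}.\tag{2}$$

Apart from its dependence on $n$ and $d$, the constant is independent of the tree and of the payoffs. The errors in (2) can be removed without knowing even $n$ and $d$.

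**The increasing logit strategy rule.** *Divide the rounds into consecutive blocks of lengths $1,2,3,\dots$. In block $k$, use the logit rule with $\lambda_k=\sqrt{\log(k+1)}$.*

**Theorem 3.** *Let $i$ use the increasing logit strategy and memoryless revision rules. For any game, classes, initial valuation and super strategies of the others, with probability 1,*
$$\lim_{T\to\infty}\frac{\#\{t\le T:f(z_t)<\rho\}}{T}=0.$$
*In particular, the lower limit of her average payoff is at least $\rho$.*

For example, take a game with identical payoffs, no chance moves, and any information structure. If all players use these rules, then in a set of rounds of density one they receive at least the payoff of the best pure strategy profile.

### 3.3. The size of the constant

For $z\in Z$, let $\kappa(z)$ be the product of the numbers of moves at the nodes of $i$ on the path to $z$. Put $\kappa=\max_z\kappa(z)$.

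**Theorem 4.** *If the classes in Theorem 2 are singletons, the right side of (1) can be replaced by*
$$\kappa\big(T+2|N_i|e^{\lambda(\rho-m)}\big),$$
*and (2) holds with $\kappa$ in place of $K$. For each tree, no smaller coefficient of $T$ is valid for all payoffs and all $\lambda$.*

When moves are grouped, the constant has to be much larger.

**Theorem 5.** *For every integer $r\ge0$ and every $\lambda>0$ there is a two-person game with $n=4r+4$ and $d=2r+1$, whose classes are actions at information sets, with the following property. If $i$ starts from the zero valuation and uses the rules of Theorem 2, then for some super strategy of her opponent,*
$$\liminf_{T\to\infty}\frac1T\,E\sum_{t=1}^Te^{\lambda(\rho-f(z_t))}\ge2^{2^r}.$$

We do not determine the best constant between these two doubly exponential bounds.

## 4. Proofs

### 4.1. Drawing processes

Jehiel and Samet argue by induction on the depth of the tree. This is unavailable when one class occurs in several subgames, so we use induction on the number of classes. As they do, we first pass to a family of processes that is closed under the induction step.

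A *drawing process* has a finite set $C$ of classes, a subset $W$ of *good* classes, a bound $M>0$, and initial *weights* $u\colon C\to(0,M]$. Classes outside $W$ are *bad*. For the current weights, write $\|u\|=\max_a u(a)$ and $\mu(A)=\min_{a\in A}u(a)$. A controller repeatedly takes one of three actions.

- He *offers* a nonempty menu $A\subseteq C$. Conditionally on everything before, a class $a\in A$ is drawn with probability proportional to $1/u(a)$.
- He *closes* the current round by naming a *cost* $c\in(0,M]$. Each class drawn in the round receives weight $c$, and a new round begins.
- He *stops*, possibly in the middle of a round.

At most $d$ menus are offered in a round. The controller may use the whole history, as well as private lotteries with finitely many outcomes. He must stop within a bounded number of actions.

A closed round is *good* if all classes drawn in it are good, and *bad* otherwise. The controller earns *credit* in two ways. Closing a good round earns its cost, and offering a menu $A$ disjoint from $W$ earns $\mu(A)$. Let $X$ be the total cost of all closed rounds, and $Q$ the total credit.

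**Proposition 1.** *Let $K_0=1$ and $K_n=(11n^2dK_{n-1})^{(18nd)^n}$. Every drawing process with at most $n$ classes satisfies*
$$EX\le K_n(EQ+M).$$

With no classes every round is good, so the case $n=0$ holds. In the next subsection we fix a process with $n\ge1$ classes and assume the proposition for fewer classes.

### 4.2. Removing classes

Put $K'=K_{n-1}$ and $L=11n^2dK'$. Call a closed round *large* if its cost is at least $\|u\|/2$, where $u$ denotes the weights just after it. Let $Y$ be the total cost of the large rounds. We first show that it suffices to bound $Y$.

**Claim 1.** $EX\le L(EQ+M+EY)$.

**Proof.** Divide the process into consecutive *epochs*, each starting at the beginning of a round. At the start of epoch $e$, put $s_e=\|u\|$ and fix a class $a$ of weight $s_e$. The *final round* of the epoch is the first closed round in which $a$ is drawn or whose cost exceeds $s_e/2$. The epoch ends with this round, or when the process stops. Let $X_e$ be the cost of its other closed rounds, and $Q_e$ the credit earned in it.

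Condition on the history up to the start of the epoch. Let $V_e$ be the sum of $\mu(A)$ over the menus $A\ni a$ offered in the epoch, up to and including the first that yields $a$. Each of these yields $a$ with conditional probability at least $\mu(A)/(ns_e)$, and at most one of them does so. Hence $EV_e\le ns_e$.

Define a drawing process on $C\setminus\{a\}$, with bound $s_e$, whose controller imitates the epoch. When a menu $A\ni a$ is to be offered, he stops with the probability that $a$ would be drawn, and otherwise offers $A\setminus\{a\}$. He also stops instead of naming a cost above $s_e/2$. A draw from $A$ conditioned on not being $a$ is a draw from $A\setminus\{a\}$, so the total cost of this process is distributed as $X_e$.

Since $a$ has maximal weight, deleting it from a menu with other members does not change $\mu$. Thus the credit of the new process is at most $Q_e+V_e$. The induction hypothesis gives, conditionally on the start of the epoch,
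$$EX_e\le K'\big(EQ_e+(n+1)s_e\big).\tag{3}$$

To bound $\sum_es_e$, let
$$\Phi(u)=\sum_{b\in C}\max\{u(b),\|u\|/2\},$$
so that $\|u\|\le\Phi(u)\le n\|u\|$. There are three kinds of epoch.

- The final round costs at most $s_e/2$. Then $a$ was drawn in it, and every weight assigned during the epoch is at most $s_e/2$. No term of $\Phi$ is larger at the end than at the start, and the term of $a$ has fallen by at least $s_e/2$.
- The final round costs $c>s_e/2$. Afterwards $\|u\|\le2c$. So the round is large, and $\Phi$ has increased by at most $2nc-s_e$.
- The epoch ends because the process stops. Then $s_e$ is at most the value of $\Phi$ at its start.

Initially $\Phi\le nM$. Summing over the epochs gives $\sum_es_e\le2nM+4nY$.

The final rounds cost at most $\frac12\sum_es_e+Y$ in total. Together with (3), this yields
$$EX\le K'EQ+\big((n+1)K'+\tfrac12\big)(2nM+4nEY)+EY\le L(EQ+M+EY).\qquad∎$$

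A large bad round leaves a bad class with a high weight, which makes that class unlikely to be drawn. We bound $Y$ by counting such classes. Put
$$\varepsilon_1=1/L,\qquad \varepsilon_{j+1}=\varepsilon_j^{18nd}.$$
The *scale* of a closed round is the value of $\|u\|$ just after it. A closed round of scale $s$ is a *$j$-round* if its cost is at least $\varepsilon_js$ and, just after it, at least $j$ bad classes have weight at least $\varepsilon_js$.

Consider a $j$-round of scale $s$, where $1\le j\le n$. Write $\varepsilon=\varepsilon_j$ and $\theta=\varepsilon^3s$. Select, by a fixed rule, a set $F$ of $j$ bad classes of weight at least $\varepsilon s$. The *window* of the round consists of the subsequent actions, up to and including the first at which one of the following happens:

- (a) a class in $F$ is drawn;
- (b) a round is closed at a cost above $\theta$;
- (c) the credit earned in the window exceeds $\theta$;
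- (d) the process stops.

If an offer causes (c), the window ends before the draw. The window is *successful* if it does not end by (a).

**Claim 2.** *Given the history up to a $j$-round, its window is successful with probability at least $\varepsilon^{4nd}$.*

**Proof.** Define an auxiliary drawing process on $C\setminus F$, with bound $\theta$ and initial weights $u'=\min\{u,\theta\}$. Its controller runs the original controller's strategy, deletes $F$ from each menu, and reports the auxiliary draws to that strategy as if they were the original ones. He stops instead of taking an action that would cause (b), (c) or (d). All costs he names are at most $\theta$, so the relation $u'=\min\{u,\theta\}$ on $C\setminus F$ persists.

The menus he offers are nonempty. Indeed, a menu that meets $W$ has a member outside $F$. A menu $A$ that misses $W$ and does not cause (c) has $\mu(A)\le\theta<\varepsilon s$. Its minimum is therefore attained outside $F$, and $A\setminus F$ earns the same credit in the auxiliary process as $A$ earns in the original one.

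Use primes for the auxiliary process. We have $Q'\le\theta$, so by the induction hypothesis $E'X'\le2K'\theta$.

Let $V$ be the sum of $\mu'(A\setminus F)$ over the auxiliary offers. Each term is at most the weight of the class drawn. A weight assigned to a class, initially or at a closing, is drawn in at most one round, and hence at most $d$ times. Thus $V\le nd(\theta+X')$, and
$$E'V\le3ndK'\theta.\tag{4}$$

Complete histories of the auxiliary process correspond one to one with successful windows, when the original controller's lotteries are recorded in both. These lotteries have the same probabilities in the two processes. For a draw of $a$ from $A$, the original probability divided by the auxiliary probability is
$$\frac{u'(a)}{u(a)}\cdot\frac{\sum_{b\in A\setminus F}1/u'(b)}{\sum_{b\in A}1/u(b)}
\ \ge\ \frac{u'(a)}{u(a)}\exp\Big(-\frac{n\,\mu'(A\setminus F)}{\varepsilon s}\Big).$$
The inequality holds because the sum in the denominator exceeds the sum in the numerator by at most $n/(\varepsilon s)$, while the latter sum is at least $1/\mu'(A\setminus F)$.

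The ratio $u'(a)/u(a)$ is always at least $\theta/s=\varepsilon^3$. It equals 1 once a round in which $a$ was drawn has been closed, so it differs from 1 in at most $nd$ draws. By Jensen's inequality and (4), the probability of success is at least
$$\varepsilon^{3nd}\,E'\exp\Big(-\frac{nV}{\varepsilon s}\Big)\ge\varepsilon^{3nd}\exp(-3n^2dK'\varepsilon^2)\ge\varepsilon^{3nd}e^{-1}\ge\varepsilon^{4nd}.\qquad∎$$

**Claim 3.** $EY\le6\,\varepsilon_n^{-14nd}(EQ+M)$.

**Proof.** Let $S_j$ be the expected sum of the scales of all $j$-rounds. Then $S_{n+1}=0$. A large bad round is a 1-round whose cost is at most its scale, so
$$EY\le EQ+S_1.\tag{5}$$

Fix $j\le n$, and keep the notation $\varepsilon,s,\theta,F$. The windows of distinct $j$-rounds share no action. To see this, suppose that a $j$-round is closed within the window of an earlier one. The weights on $F$ are unchanged, so the new scale is at least $\varepsilon s$. The new cost is then at least $\varepsilon^2s>\theta$, and this closing ends the earlier window.

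Put $B=\varepsilon^{-14nd-1}$. A successful window falls under one of the following cases.

1. The process stops. Then $s\le M$, and this happens for at most one window.
2. The credit in the window exceeds $\theta$. Then $s$ is at most $\varepsilon^{-3}$ times that credit. This case includes ending by (b) with a good round.
3. The window ends with a bad round of cost $c>Bs$. That round is large, and $s\le c/B$.
4. The window ends with a bad round of cost $c\in(\theta,Bs]$. Its scale $s'$ satisfies $\varepsilon s\le s'\le Bs$. Some bad class outside $F$ now has weight $c$. Hence the cost, and the weights of $j+1$ bad classes, are at least
$$\varepsilon^3s\ge\varepsilon^{14nd+4}s'\ge\varepsilon_{j+1}s'.$$
So that round is a $(j+1)$-round, and $s\le s'/\varepsilon$.

Sum $s$ over the successful windows and take expectations. By Claim 2 and disjointness,
$$\varepsilon^{4nd}S_j\le M+\varepsilon^{-3}EQ+\varepsilon^{14nd+1}EY+\varepsilon^{-1}S_{j+1}.$$
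Consequently,
$$S_j\le\varepsilon_j^{-7nd}\big(EQ+M+\varepsilon_j^{14nd+1}EY+S_{j+1}\big).$$
Since $\varepsilon_{j+1}\le\varepsilon_j^2$, we have $\varepsilon_1\cdots\varepsilon_j\ge\varepsilon_j^2$. Iterating the last inequality, and using $\varepsilon_1\le1/11$, gives
$$S_1\le\sum_{j=1}^n\Big(\varepsilon_j^{-14nd}(EQ+M)+\varepsilon_jEY\Big)\le2\varepsilon_n^{-14nd}(EQ+M)+\tfrac12EY.$$
As $EY$ is finite, the claim follows from (5). ∎

**Proof of Proposition 1.** By Claims 1 and 3, $EX\le7L\varepsilon_n^{-14nd}(EQ+M)$. Since $7L\le\varepsilon_n^{-2}$, the coefficient is at most $\varepsilon_n^{-18nd}=L^{(18nd)^n}=K_n$. ∎

We also note that $K_n\le K$. For $n=1$, $\log K_1=18d\log(11d)\le(18d)^2$. For $n\ge2$, induction and the inequality $\log(11n^2d)\le18nd$ give
$$\log K_n\le(18nd)^n\big(18nd+(18nd)^{(n-1)^2+1}\big)\le(18nd)^{n^2-n+3}\le(18nd)^{n^2+1}.$$

### 4.3. The payoff guarantees

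We use the following standard consequence of martingale convergence and Kronecker's lemma.

**Strong law for martingale differences.** *Let $\xi_k$ be adapted to a filtration $(\mathcal F_k)$, with $|\xi_k|\le b_k$ for constants $b_k$. If $T_k\uparrow\infty$ and $\sum_kb_k^2/T_k^2<\infty$, then almost surely*
$$\frac1{T_k}\sum_{l\le k}\big(\xi_l-E(\xi_l\mid\mathcal F_{l-1})\big)\to0.$$

**Proof of Theorem 2.** Let $W$ be a cover attaining $\rho$. Put $u=e^{-\lambda v}$ and $M=e^{-\lambda m}$. The first $T$ rounds form a drawing process. Its controller makes the moves of the other players and the choices within classes. He offers $A(x)$ when $x\in N_i$ is reached, and closes round $t$ at cost $e^{-\lambda f(z_t)}$.

Every menu meets $W$, and every good round ends in $Z_W$. Hence $Q\le Te^{-\lambda\rho}$. Multiplying the inequality of Proposition 1 by $e^{\lambda\rho}$ gives (1).

Values never fall below $m$, so (1) also holds for the $T$ rounds following any finite history, conditionally on that history. Apply the strong law to the sums over consecutive blocks of a fixed length $\ell$. Almost surely,
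$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^Te^{\lambda(\rho-f(z_t))}\le K\big(1+e^{\lambda(\rho-m)}/\ell\big).$$
Letting $\ell\to\infty$ bounds the left side by $K$. A round with $f(z_t)\le\rho-\eta$ contributes at least $e^{\lambda\eta}$ to the sum, which proves the first part of (2). Jensen's inequality, applied to the time average, proves the second. ∎

**Proof of Theorem 1.** Fix $T$ and the super strategies of the others. Apply (1) with $\rho=1$ and $m=0$. Under the $\lambda$-logit rule, the expected number of losses in the first $T$ rounds is at most $K(Te^{-\lambda}+1)$.

The valuation after a given history does not depend on $\lambda$, and the logit probabilities converge to the myopic ones as $\lambda\to\infty$. There are finitely many histories of length $T$. So under the myopic rule the expected number of losses in $T$ rounds is at most $K$. Now let $T\to\infty$. ∎

**Proof of Theorem 3.** Choose $\eta>0$ such that every payoff below $\rho$ is at most $\rho-\eta$. Let $\xi_k\le k$ count the rounds of block $k$ with payoff below $\rho$. Applying (1) conditionally on the earlier blocks gives
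$$E(\xi_k\mid\mathcal F_{k-1})\le K\big(ke^{-\lambda_k\eta}+e^{\lambda_k(\rho-m)}\big).$$
The right side is deterministic and is $o(k)$. With $T_k=k(k+1)/2$, the strong law gives $\sum_{l\le k}\xi_l/T_k\to0$ almost surely. Since $T_{k+1}/T_k\to1$, the theorem follows. ∎

### 4.4. The size of the constant

We continue to use weights and costs, but now allow a drawing process to run forever. Let $u_t$ be the weights after round $t$, and $\mathcal F_t$ the history up to that time.

**Claim 4.** *Suppose that a menu $A$ is disjoint from all other menus and is offered at most once in each round. Let $\sigma\le\tau$ be stopping times with finite expectations. For $a\in A$, let $X_a$ be the total cost of the rounds in $(\sigma,\tau]$ in which $a$ is drawn. Then*
$$E\big(X_a+u_\sigma(a)-u_\tau(a)\mid\mathcal F_\sigma\big)$$
*is the same for all $a\in A$.*

**Proof.** By telescoping, $X_a+u_\sigma(a)-u_\tau(a)$ is the sum of the weights that $a$ had at the moments it was drawn in these rounds. At each offer of $A$, the conditional expected contribution to this sum is $1/\sum_{b\in A}u(b)^{-1}$, which does not depend on $a$. ∎

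**Proof of Theorem 4.** Let $X(x)$ be the expected total cost of those of the first $T$ rounds that pass through $x$. For a nonterminal $x$, it is the sum of $X(y)$ over the successors $y$ of $x$. If $x\in N_i$ has $k$ moves, then Claim 4 gives, for each of them,
$$|X(x)-kX(y)|\le2kM.\tag{6}$$

Fix a pure maxmin strategy. Let $X^*(x)$ be the part of $X(x)$ due to rounds that follow this strategy from $x$ on. Let $\kappa_x$ be the value of $\kappa$ for the subgame at $x$, and $\nu_x$ the number of nodes of $i$ in that subgame. Then
$$X(x)\le\kappa_x\big(X^*(x)+2\nu_xM\big).$$
This is clear at terminal nodes. At a node of another player it follows by summing over the successors. At a node of $i$ it follows from (6), with $y$ the prescribed move, since $k\kappa_y\le\kappa_x$ and $\nu_y+1\le\nu_x$.

At the root, $X^*\le Te^{-\lambda\rho}$, which proves the stated bound. The almost sure conclusions follow as in Theorem 2.

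For sharpness, choose $z^*$ with $\kappa(z^*)=\kappa$. Give payoff 0 to the plays in which $i$ is the first to leave the path to $z^*$, and payoff 1 to all other plays. Then $\rho=1$. Let the other players keep to this path, and let $q_T$ be the expected frequency of $z^*$ in the first $T$ rounds. Applying (6) along the path gives
$$q_T+(1-q_T)e^\lambda=\kappa q_T+O(1/T).$$
The left side here is the left side of (1) divided by $T$. It therefore converges to $\kappa e^\lambda/(e^\lambda+\kappa-1)$, which tends to $\kappa$ as $\lambda\to\infty$. ∎

**Proof of Theorem 5.** Put $R_k=2^{2^k+1}$, so that $R_0=4$ and $R_{k+1}=R_k^2/2$. Fix $\delta=1/R_r$. All initial weights are 1.

A *scheme of order $k$* is a controller with $4k+4$ classes, arranged in $2k+1$ disjoint menus that contain one good class each. He offers each menu at most once in a round, and chooses the costs of bad rounds from a finite subset of $[1,\infty)$. The cost of a good round is chosen from $\{\delta,1\}$, after the draws, by an outside party. This party may use additional random information, which we include in the history.

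We construct, for each $k$, a scheme of order $k$ and a constant $D_k$ such that the costs $c_t$ satisfy
$$E\Big(\sum_{\sigma<t\le\tau}c_t\big(1-R_k\mathbf 1_{\{t\text{ is good}\}}\big)\Bigm|\mathcal F_\sigma\Big)\ge-D_k\tag{7}$$
for every behavior of the outside party and all stopping times $\sigma\le\tau$ with finite expectations.

For $k=0$, offer a single menu of four classes in every round, and let bad rounds cost 1. Claim 4 gives (7) with $D_0=6$.

Given the scheme of order $k$, which we call the *old* scheme, add menus $I=\{a,b\}$ and $J=\{a',b'\}$, where $a$ and $a'$ are good. Let $h$ be a large number. The new scheme repeats a cycle of three phases.

- *Phase 0.* Offer only $I$ and $J$. If $a$ and $b'$ are drawn, name the cost $h$ and end the phase. Other bad rounds cost 1.
- *Phase 1.* Resume the old scheme. In a round in which all its draws are good, offer $I$ as well. The phase ends with the round in which $a$ is drawn.
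- *Phase 2.* Continue the old scheme, and offer $J$ as well in every round. The phase ends with the round in which $b'$ is drawn.

In Phases 1 and 2, a round that is bad for the old scheme has the cost that scheme names. A round that is good for the old scheme but bad for the new one costs 1. The rounds of these two phases thus form a run of the old scheme, for some behavior of its outside party, and (7) applies to them.

For fixed $h$, all weights are bounded above and away from zero. Each round therefore ends the current phase with probability bounded away from zero, and the expected remaining length of a cycle is uniformly bounded.

We estimate the three phases conditionally on the history at the start of a cycle. Here $O(1)$ denotes a quantity bounded independently of $h$, of that history, and of the outside party.

Until the last closing of Phase 0, the four new weights lie between $\delta$ and the largest cost of the old scheme. So this phase has expected length $O(1)$, and its good rounds have expected total cost $O(1)$.

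Phase 1 starts with $u(a)=h$, and $a$ is drawn only in its last round. By Claim 4 for $I$, the rounds in which $b$ is drawn have expected total cost $h+O(1)$. They are good for the old scheme. So by (7), the expected total cost of the phase is at least $R_kh-O(1)$. Only its last round is good for the new scheme.

Phase 2 starts with $u(b')=h$. By Claim 4 for $J$, its expected total cost is $h+O(1)$. By (7), the rounds that are good for the old scheme have expected total cost at most $h/R_k+O(1)$. These include all rounds of the phase that are good for the new scheme.

Over one cycle, the expected sum of $c_t(1-R_{k+1}\mathbf 1_{\{t\text{ is good}\}})$ is therefore at least
$$R_kh-\frac{R_k^2}{2}\cdot\frac h{R_k}-O(1)=\frac{R_kh}2-O(1).$$
Fix $h$ so large that this is nonnegative. Given $\sigma\le\tau$, advance each of them to the next boundary between cycles, unless it is already at one. This changes the conditional expectation of the sum in (7) by a bounded amount. The resulting sum consists of complete cycles, and whether a cycle is included is known at its start. Its conditional expectation is thus nonnegative, which proves (7) for $k+1$.

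Now take the scheme of order $r$, and let the outside party always choose $\delta$. Let $\beta_T$ be the expected fraction of bad rounds among the first $T$. The expected average cost is at least $\beta_T$. By (7) and $R_r\delta=1$, it is also at least $1-\beta_T-D_r/T$. Its lower limit is therefore at least $1/2$.

Finally, define the game. The opponent presents menus one after another, each at most once, and $i$ chooses a class from each. The nodes with the same menu form an information set. The opponent then ends the play with payoff $-(\log c)/\lambda$ to $i$. Here $c=\delta$ if all her choices were good, and otherwise he selects $c$ from the finite set of costs of the scheme.

The scheme is a super strategy of the opponent in this game. The good classes form a cover, so $e^{\lambda\rho}\ge1/\delta=R_r$. The lower limit in the theorem is therefore at least $R_r/2=2^{2^r}$. ∎
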